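\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\xSI}{\overline{SI}}
\newcommand{\xUI}{\overline{UI}^{*}}
\newcommand{\oUI}{\widetilde{UI}}

\title{A short proof that left monotonicity excludes the Blackwell property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonnegative decompositions of the information that two finite random variables
$X_1,X_2$ carry about a finite target~$S$. Rauh, Banerjee, Olbrich, Jost and Bertschinger showed
that the Blackwell property of the unique information is lost when the shared information is
replaced by its extractable version. In particular, this property is incompatible with a left
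monotonic shared information. We give a proof of a few lines that needs neither a table of
probabilities nor a decision problem: take two independent noisy observations of a bit, and append
one of them to the target. We also determine the channels for which this construction gives a
counterexample, and we show that strictly positive distributions suffice for the incompatibility.
\end{abstract}

\section{Introduction}

The bivariate information decomposition problem goes back to Williams and Beer~\cite{WB10}. Let
$S,X_1,X_2$ be random variables with finite alphabets. A \emph{nonnegative bivariate information
decomposition} consists of nonnegative functions $SI$, $UI$ and $CI$ of their joint distribution,
called \emph{shared}, \emph{unique} and \emph{complementary} information, such that
\begin{align}
I(S;X_1X_2) &= SI(S;X_1,X_2)+CI(S;X_1,X_2)+UI(S;X_1\backslash X_2)+UI(S;X_2\backslash X_1),
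  \label{eq:total}\\
I(S;X_1) &= SI(S;X_1,X_2)+UI(S;X_1\backslash X_2), \label{eq:first}\\
I(S;X_2) &= SI(S;X_1,X_2)+UI(S;X_2\backslash X_1). \label{eq:second}
\end{align}
These equations have many solutions, and a number of axioms have been suggested to choose among
them; see~\cite{Liardi26} for a review. Two of them concern us here. \emph{Left
monotonicity}~\cite{BROJ13} asks that coarse-graining the target should never increase~$SI$. The
\emph{Blackwell property}~\cite{BROJA14} asks that $X_1$ should have no unique information precisely
when its channel can be simulated from~$X_2$.

Ref.~\cite{RBOJB17} enforces the first axiom by passing from $SI$ to the \emph{extractable shared
information}~$\xSI$. Its main theorem says that if $UI$ has the Blackwell property, then the unique
information belonging to $\xSI$ does not. It follows that no nonnegative bivariate decomposition
satisfies both axioms. The proof rests on a tabulated distribution, for which one has to check that
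a certain channel is not a garbling of another. The check is carried out
in~\cite[Example~2]{RBOJBW17} by specifying a utility function, computing the posteriors and
comparing optimal decisions. A shorter verification is given for a second table
in~\cite[Example~3]{RBOJBW17}: there, one source sometimes reveals that a risky action is safe,
while an agent who relies on the other source does best by never taking the risk.

In this note, we prove the same theorem without tables, utilities or optimal decisions. We let
$X_1,X_2$ be independent noisy observations of a bit~$T$, and we take $S=(T,X_2)$. A garbling would
then equate a function of $T$ with a function of~$X_2$, and this is impossible.

Our argument owes two things to the earlier work. The plan of finding a function of $S$ that is
sufficient for $X_1$, and over which the two channels agree, is that of~\cite{RBOJB17}. Moreover,
the tables in~\cite[Examples~3 and~5]{RBOJBW17}, which are the closest precedent, can be read as
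the instances of our construction in which the noise is a Z-channel. What we add is the observation
that no special distribution is needed: every channel with positive entries whose output depends on
its input works, directly by the definition of a garbling.

Section~\ref{sec:properties} recalls the two axioms. Section~\ref{sec:extractable} contains the
complete proof, which uses no result on information decompositions. Section~\ref{sec:examples}
discusses variations of the construction.

\section{Properties of Information Decompositions}
\label{sec:properties}

\subsection{The Blackwell property}

The channel $S\to X_1$ is a \emph{garbling} of the channel $S\to X_2$ if there is a stochastic
matrix $\lambda$ with
\begin{equation}
\label{eq:garbling}
P_{X_1|S}(x|s)=\sum_{y}\lambda(x|y)\,P_{X_2|S}(y|s)
\qquad\text{for all $x$ and all $s$ with $P_S(s)>0$.}
\end{equation}
Equivalently, there is a Markov chain $S-X_2-X_1'$ with $P_{SX_1'}=P_{SX_1}$. The following property
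was introduced in~\cite{BROJA14} and named in~\cite{RBOJB17}:
\begin{itemize}[leftmargin=1.2cm]
\item[\textbf{(BP)}] $UI(S;X_1\backslash X_2)=0$ if and only if $S\to X_1$ is a garbling of
  $S\to X_2$. \hfill\emph{(Blackwell property)}
\end{itemize}
It is motivated by Blackwell's comparison of experiments~\cite{Blackwell53}, but we only need the
definition~\eqref{eq:garbling}.

\subsection{Left monotonicity}

The second property is due to~\cite{BROJ13}:
\begin{itemize}[leftmargin=1.2cm]
\item[\textbf{(LM)}] $SI(f(S);X_1,X_2)\le SI(S;X_1,X_2)$ for every function~$f$.
  \hfill\emph{(left monotonicity)}
\end{itemize}
Following~\cite{RBOJB17}, we associate with any decomposition the functions
\begin{align*}
\xSI(S;X_1,X_2)&:=\sup_f\,SI(f(S);X_1,X_2),\\
\xUI(S;X_1\backslash X_2)&:=I(S;X_1)-\xSI(S;X_1,X_2),
\end{align*}
where $f$ ranges over all maps from the alphabet of $S$ onto a finite set.

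\section{Extractable Shared Information}
\label{sec:extractable}

The next two statements are Theorem~1 and Corollary~2 of~\cite{RBOJB17}.

\begin{theorem}
\label{thm:main}
Let $SI,UI,CI$ be a nonnegative bivariate information decomposition. If $UI$ satisfies
\textbf{(BP)}, then $\xUI$ violates \textbf{(BP)}.
\end{theorem}

\begin{proof}
Let $T$ be a uniform bit, and let $\kappa$ be a channel with positive entries and
$\kappa(\cdot|0)\neq\kappa(\cdot|1)$, for example a bit flip with probability~$1/4$. Let $X_1,X_2$
be the outputs of two independent uses of $\kappa$ with input~$T$, and put $S=(T,X_2)$.

The channels $T\to X_1$ and $T\to X_2$ coincide, so $UI(T;X_1\backslash X_2)=0$. Also, $X_1$ is
independent of $S$ given~$T$. Hence, by~\eqref{eq:first}, $UI\ge0$ and data processing, every
function $f$ satisfies
\begin{equation*}
SI(f(S);X_1,X_2)\le I(f(S);X_1)\le I(S;X_1)=I(T;X_1)=SI(T;X_1,X_2).
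\end{equation*}
Since $T$ is itself a function of~$S$, this gives $\xUI(S;X_1\backslash X_2)=0$.

However, $S\to X_1$ is not a garbling of $S\to X_2$. Every state $s=(t,y)$ has positive probability
and forces $X_2=y$, so~\eqref{eq:garbling} would read
\begin{equation}
\label{eq:key}
\kappa(x|t)=\lambda(x|y)\qquad\text{for all }t,x,y.
\end{equation}
The left side depends on~$t$, and the right side does not.
\end{proof}

\begin{corollary}
\label{cor:main}
No nonnegative bivariate information decomposition satisfies both \textbf{(LM)} and \textbf{(BP)}.
\end{corollary}

\begin{proof}
Under \textbf{(LM)}, the identity map attains the supremum defining $\xSI$. Thus $\xUI=UI$, and
\textbf{(BP)} for $UI$ contradicts Theorem~\ref{thm:main}.
\end{proof}

The proof also explains the conflict. Over the target~$T$, the Blackwell property only asks whether
$X_2$ can \emph{imitate} $X_1$, and this holds for two observations of the same quality. Once $X_2$
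is part of the target, it asks whether $X_2$ makes $X_1$ \emph{superfluous}, that is, whether
$T-X_2-X_1$ is a Markov chain. This fails, since a second noisy observation is still informative.
The final step is an instance of the familiar intersection property of conditional
independence~\cite{Lauritzen96}: for a strictly positive distribution, the chains $X_1-T-X_2$ and
$X_1-X_2-T$ together force $X_1$ to be independent of $(T,X_2)$.

\section{Examples}
\label{sec:examples}

In this section, we vary the construction. None of this is needed for Theorem~\ref{thm:main}.

\subsection{Arbitrary channels}

The following criterion is a special case of the classical description of double Markov
chains~\cite{CK11}. We include the short argument.

\begin{proposition}
\label{prop:channels}
Consider a nonnegative bivariate decomposition that satisfies \textbf{(BP)}. Let $T$ be a finite
random variable with full support, let $X_1,X_2$ be the outputs of two independent uses of a finite
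channel $\kappa$ with input~$T$, and let $S=(T,X_2)$. Then $\xUI(S;X_1\backslash X_2)=0$. Moreover,
$S\to X_1$ is a garbling of $S\to X_2$ if and only if any two of the distributions
$\kappa(\cdot|t)$ are equal or have disjoint supports.
\end{proposition}

\begin{proof}
The proof of $\xUI=0$ in Theorem~\ref{thm:main} used no property of $P_T$ or~$\kappa$.
Condition~\eqref{eq:garbling} now says that $\kappa(\cdot|t)=\lambda(\cdot|y)$ whenever
$\kappa(y|t)>0$. If it holds, then two distributions whose supports share a point $y$ both equal
$\lambda(\cdot|y)$. Conversely, if distributions with intersecting supports are equal, define
$\lambda(\cdot|y):=\kappa(\cdot|t)$ for any $t$ with $\kappa(y|t)>0$, and choose $\lambda(\cdot|y)$
arbitrarily if there is no such~$t$.
\end{proof}

For instance, let $P_T(0)=2/3$ and $P_T(1)=1/3$, let $\kappa(\cdot|0)$ be uniform on $\{0,1\}$, and
let $\kappa(1|1)=1$. Up to the names of the states of~$S$, this is~\cite[Example~3]{RBOJBW17}.

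\subsection{The erasure channel}

The discrepancy between $UI$ and $\xUI$ can be large. Ref.~\cite{BROJA14} shows that
\begin{equation*}
\oUI(S;X_1\backslash X_2):=\min\big\{I_Q(S;X_1|X_2):Q_{SX_1}=P_{SX_1},\ Q_{SX_2}=P_{SX_2}\big\}
\end{equation*}
belongs to a nonnegative decomposition that satisfies \textbf{(BP)}. If $X_2$ is a function of~$S$,
then $Q=P$ is the only feasible distribution. In our construction, therefore,
$\oUI(S;X_1\backslash X_2)=I(T;X_1|X_2)$.

Let $T$ be a uniform string of $n$ bits, and let $\kappa$ erase the whole string with probability
$\varepsilon\in(0,1)$ and otherwise transmit it unchanged. Given $X_2$, the source $X_1$ helps only
if $X_2$ is erased and $X_1$ is not. Thus, in bits,
\begin{equation*}
I(S;X_1)=(1-\varepsilon)n,\qquad \oUI(S;X_1\backslash X_2)=\varepsilon(1-\varepsilon)n,
\end{equation*}
while the corresponding $\xUI$ vanishes by Proposition~\ref{prop:channels}. Taking $\varepsilon$
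close to~$1$ and then $n$ large, almost all of an arbitrarily large mutual information is unique
before extraction, and none of it is afterwards.

\subsection{Strictly positive distributions}

All examples so far have outcomes of probability zero, because $X_2$ is a function of~$S$. This can
be avoided. Let $T$ be a uniform bit, and let $N_1,N_2,N_3$ be bits, independent of each other and
of~$T$, that equal $1$ with probabilities $3/8$, $1/4$ and $1/4$. Put
\begin{equation*}
X_1=T\oplus N_1,\qquad Y=T\oplus N_2,\qquad X_2=Y\oplus N_3,\qquad S=(T,Y).
\end{equation*}
All sixteen outcomes of $(S,X_1,X_2)$ have positive probability. Since
$2\cdot\frac14\cdot\frac34=\frac38$, the channels $T\to X_1$ and $T\to X_2$ coincide. Moreover,
$X_1$ is independent of $S$ given~$T$. As before, \textbf{(BP)} for $UI$ gives
$\xUI(S;X_1\backslash X_2)=0$. In~\eqref{eq:garbling} with $s=(t,y)$, the left side depends on $t$
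and the right side again does not, so there is no garbling.

If $f$ is surjective, then $(f(S),X_1,X_2)$ also has a strictly positive distribution. Hence
Theorem~\ref{thm:main} and Corollary~\ref{cor:main} remain true when the decomposition is only
defined, and the axioms are only imposed, on strictly positive distributions.

\section{Conclusions}

For nonnegative bivariate decompositions, left monotonicity of the shared information and the
Blackwell property already conflict on two independent noisy observations of a bit. Appending one
observation to the target leaves the mutual information between the target and the other observation
unchanged. Left monotonicity then requires all of this information to remain shared, while the
Blackwell property requires some of it to become unique. The conflict is therefore not a feature of
an exceptional distribution. It arises for every channel that has two different output
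distributions with intersecting supports.

\end{document}
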